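# A Short Proof of Global Convergence of the Restarted Lanczos Method for Symmetric Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aishima proved that the restarted Lanczos method with exact shifts converges to the $k$ largest distinct eigenvalues of a symmetric matrix and to their eigenvectors, provided that the initial vector is orthogonal to none of these eigenvectors. We give a short, self-contained proof in the same setting: exact arithmetic, no breakdown, and arbitrary restart lengths greater than $k$. The proof compares one restart with the shifted power method by means of one scalar inequality at the Ritz values. It needs no convergence theory for the Rayleigh-Ritz procedure, and it yields an explicit linear rate. We also prove Aishima's extension to both ends of the spectrum, by a short determinant argument.

## 1 Introduction

A few extremal eigenpairs of a large symmetric matrix $A$ are commonly computed by the Lanczos method. To limit storage, the method is restarted: $k$ Ritz vectors are kept and the others are discarded. This amounts to multiplying the starting vector by a polynomial in $A$ whose zeros, the *exact shifts*, are the discarded Ritz values [10, 11].

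The study of global convergence began with the case $k=1$, treated by Karush [5] and by Knyazev and Skorokhodov [6, 7]. Sorensen [10] handled general $k$, assuming that the subdiagonal of the retained tridiagonal matrix stays away from zero. Aishima [1, Theorem 3] removed this assumption, allowed varying restart lengths, and showed that the retained Lanczos vectors themselves converge; see also [2]. His proof, which builds on Crouzeix, Philippe and Sadkane [4], is the simplest earlier proof of the full statement known to us. Casulli, Kressner and Shao [3] recently noted that the available global convergence results for exact shifts give no rate.

Here we prove Aishima's theorem directly. For each $j\le k$ we write down a combination of the first $j$ Lanczos vectors, and we show that its distance from the $j$th eigenvector, in a fixed weighted norm, contracts at every restart. Gram-Schmidt orthonormalization then gives the theorem, with a rate. The only result quoted in the proof is Cauchy's interlacing theorem. We also prove the two-sided version [1, Theorem 4]. The separate results of [1] on the block Lanczos and Jacobi-Davidson methods are not treated.

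Section 2 describes the algorithm, and Section 3 reviews the earlier analyses. Section 4 proves the comparison inequality, and Section 5 proves the convergence theorems.

**Notation and assumptions.** Arithmetic is exact. The matrix $A\in\mathbb R^{N\times N}$ is symmetric, with distinct eigenvalues $\lambda_1>\cdots>\lambda_n$ and corresponding unit eigenvectors $x_1,\ldots,x_n$; see Remark 1 for multiple eigenvalues. We put $X_k=[x_1,\ldots,x_k]$. Triangular factors in QR decompositions have nonnegative diagonals.

If $Z$ has independent columns, $\operatorname{orth}(Z)$ denotes their Gram-Schmidt orthonormalization. It depends smoothly on $Z$, and it is unchanged when $Z$ is multiplied on the right by an upper triangular matrix with positive diagonal.

## 2 Lanczos method

For a unit vector $v$, the *Lanczos basis* of $\mathcal K^m(A,v)=\operatorname{span}\{v,Av,\ldots,A^{m-1}v\}$ is

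$$V_m=[v_1,\ldots,v_m]=\operatorname{orth}[v,Av,\ldots,A^{m-1}v].$$

We write $V_k$ for its first $k$ columns, and $T_m=V_m^{\mathrm T}AV_m$, $T_k=V_k^{\mathrm T}AV_k$. The *Ritz values* $\theta_1\ge\cdots\ge\theta_m$ are the eigenvalues of $T_m$. Multiplying orthonormal eigenvectors of $T_m$ by $V_m$ gives the *Ritz vectors* $u_1,\ldots,u_m$, which satisfy

$$u_i^{\mathrm T}u_r=\delta_{ir},\qquad u_i^{\mathrm T}Au_r=\theta_i\delta_{ir}.\tag{1}$$

The following is Algorithm 1 of [1]. The lengths $m_\ell\ge k+1$ are arbitrary and may be chosen during the computation. We put $p_\ell=m_\ell-k$.

**Algorithm 1** (restarted Lanczos method). Choose a unit vector $v_1^{(0)}$ and compute its Lanczos basis $V_{m_0}^{(0)}$. For $\ell=0,1,\ldots$:

1. Form $T_{m_\ell}^{(\ell)}=V_{m_\ell}^{(\ell)\mathrm T}AV_{m_\ell}^{(\ell)}$.
2. Take its $p_\ell$ smallest eigenvalues as shifts $\mu_i^{(\ell)}$, and put $\psi_\ell(t)=\prod_{i=1}^{p_\ell}(t-\mu_i^{(\ell)})$.
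3. Compute a QR decomposition $\psi_\ell(T_{m_\ell}^{(\ell)})=Q^{(\ell)}R^{(\ell)}$.
4. Let $V_k^{(\ell+1)}$ consist of the first $k$ columns of $V_{m_\ell}^{(\ell)}Q^{(\ell)}$.
5. Extend $V_k^{(\ell+1)}$ to $V_{m_{\ell+1}}^{(\ell+1)}$ by the Lanczos process.

**Remark 1.** The method sees only one direction in each eigenspace. Accordingly, $x_i$ is taken parallel to the projection of $v_1^{(0)}$ onto the eigenspace of $\lambda_i$ whenever that projection is nonzero. The algorithm then runs inside the invariant subspace $\operatorname{span}\{x_1,\ldots,x_n\}$, so we may assume $N=n$. As in [1], the algorithm presupposes that there is no breakdown, that is, the Lanczos process always delivers the $m_\ell$ vectors requested. In particular, $n\ge k+1$. ■

Cauchy's interlacing theorem [8] states that

$$\lambda_{n-m+i}\le\theta_i\le\lambda_i\qquad(i=1,\ldots,m).\tag{2}$$

When discussing one cycle, we drop the index $\ell$, write $v=v_1^{(\ell)}$, and mark the next cycle by $+$. The next lemma is the standard polynomial description of a restart [10], which the proof in [1] also uses. We include its proof, which is valid for any real shifts.

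**Lemma 1.** *Let $V_m$ be the Lanczos basis of $\mathcal K^m(A,v)$. For $z\in\mathcal K^k(A,v)$ and every polynomial $f$ of degree at most $p=m-k$,*

$$f(A)z=V_mf(T_m)V_m^{\mathrm T}z=\sum_{i=1}^m f(\theta_i)(u_i^{\mathrm T}z)\,u_i.\tag{3}$$

*Moreover, $V_k^+$ is the Lanczos basis of $\mathcal K^k(A,v^+)$, and*

$$V_k^+=\operatorname{orth}(\psi(A)V_k),\qquad v^+=\psi(A)v/\|\psi(A)v\|.\tag{4}$$

*Proof.* Since $V_mV_m^{\mathrm T}$ projects onto $\mathcal K^m(A,v)$, the matrix $V_mT_mV_m^{\mathrm T}$ agrees with $A$ on $\mathcal K^{m-1}(A,v)$. Applying this to $z,Az,\ldots,A^{p-1}z$ gives (3).

With $f=\psi$ we get $\psi(A)V_k=V_k^+R_k$, where $R_k$ is the leading $k\times k$ block of $R$. The columns of $\psi(A)V_k$ are independent, because they arise from $v$ by polynomials in $A$ of the distinct degrees $p,\ldots,m-1$. Hence $R_k$ has positive diagonal, and $V_k^+=\operatorname{orth}(\psi(A)V_k)=\operatorname{orth}[w,Aw,\ldots,A^{k-1}w]$ with $w=\psi(A)v$. □

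By induction, every $V_{m_\ell}^{(\ell)}$ is a Lanczos basis, so Lemma 1 applies in every cycle.

## 3 Earlier convergence analyses

This section serves for comparison and is not used in the proofs.

Sorensen [10] proved that $\theta_j^{(\ell)}\to\lambda_j$ for $j\le k$ under three assumptions: $m_\ell$ is constant, $x_j^{\mathrm T}v_1^{(0)}\ne0$ for $j\le k$, and the subdiagonal entries of $T_k^{(\ell)}$ are bounded away from zero. Aishima [1] kept only the second. His proof has four stages.

1. The retained Ritz values are monotone, and therefore converge.
2. Trace and Frobenius norm identities for bordered matrices show that the off-diagonal block of the projected matrix tends to zero.
3. The residuals therefore tend to zero, so the Ritz pairs converge to some eigenpairs.
4. Limits of ratios of the expansion coefficients of $v_1^{(\ell)}$ identify these eigenpairs and the limit of $V_k^{(\ell)}$.

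Our argument is closer to the following result of Knyazev and Skorokhodov on steepest ascent.

**Theorem 1** ([6, Theorem 1.3.1]). *Let $k=1$, $m_\ell=2$ for all $\ell$, and $x_1^{\mathrm T}v_1^{(0)}\ne0$. For unit $v$, put $r^2(v)=(\lambda_1-v^{\mathrm T}Av)/(x_1^{\mathrm T}v)^2$. Then*

$$r^2(v_1^{(\ell)})\le\left(\frac{\lambda_2-\lambda_n}{\lambda_1-\lambda_n}\right)^{2\ell}r^2(v_1^{(0)}).$$

An extension to longer cycles with $k=1$ is conjectured in [6, §1.4]. Inequality (9) below extends Theorem 1 to all $k$ and $m_\ell$; we claim no priority for $k=1$. We borrow the error measure from Knyazev, and the deflating factor $\prod_{i<j}(A-\lambda_iI)$ from the Kaniel-Paige-Saad bounds for the unrestarted method [8, 9]. The step we add is Lemma 2.

## 4 Comparison of one restart with the power method

The obstacle to a direct proof is that $|\psi|$ can be larger at an unwanted eigenvalue than at a wanted one. A termwise estimate in the eigenvector basis therefore fails. We estimate in the Ritz basis instead, where $\psi$ vanishes at every unwanted value.

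**Lemma 2.** *Consider one cycle of Algorithm 1, and let $\lambda>\lambda_{k+1}$. Put*

$$E(y)=y^{\mathrm T}(\lambda I-A)y,\qquad g(t)=\frac{\psi(t)}{\psi(\lambda)},\qquad h(t)=\left(\frac{t-\lambda_n}{\lambda-\lambda_n}\right)^{p}.$$

*Then $E(g(A)z)\le E(h(A)z)$ for all $z\in\mathcal K^k(A,v)$.*

*Proof.* By (2), the shifts satisfy

$$\lambda_n\le\mu_i\le\lambda_{k+1}<\lambda,\qquad\text{so that}\quad\psi(\lambda)>0.\tag{5}$$

By (1) and (3), $E(f(A)z)=\sum_{i=1}^m(\lambda-\theta_i)f(\theta_i)^2(u_i^{\mathrm T}z)^2$ for $f=g$ and for $f=h$. It is therefore enough to show that every Ritz value $\theta$ satisfies

$$(\lambda-\theta)\,g(\theta)^2\le(\lambda-\theta)\,h(\theta)^2.\tag{6}$$

If $\theta$ is a shift, then $g(\theta)=0$ and $\theta<\lambda$, so (6) holds. Otherwise $\theta\ge\mu_i$ for every $i$, and all factors are nonnegative in

$$g(\theta)=\prod_{i=1}^p\left(1-\frac{\lambda-\theta}{\lambda-\mu_i}\right),\qquad h(\theta)=\prod_{i=1}^p\left(1-\frac{\lambda-\theta}{\lambda-\lambda_n}\right).$$

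Since $0<\lambda-\mu_i\le\lambda-\lambda_n$, we have $g(\theta)\le h(\theta)$ when $\theta\le\lambda$, and $g(\theta)\ge h(\theta)$ when $\theta\ge\lambda$. Both cases give (6). □

## 5 Global convergence of the restarted Lanczos method

We now prove [1, Theorem 3], together with a rate. Put

$$\rho_j=\frac{\lambda_{j+1}-\lambda_n}{\lambda_j-\lambda_n},\qquad\rho=\max_{j\le k}\rho_j<1,\qquad s_\ell=p_0+\cdots+p_{\ell-1}\ge\ell.$$

Unit eigenvectors are determined only up to sign, and the statement specifies which signs occur in the limit.

**Theorem 2.** *Let Algorithm 1 run without breakdown from a vector with $x_j^{\mathrm T}v_1^{(0)}\ne0$ for $j=1,\ldots,k$. Choose the sign of each such $x_j$ so that $(-1)^{j-1}x_j^{\mathrm T}v_1^{(0)}>0$. Then*

$$\lim_{\ell\to\infty}V_k^{(\ell)}=X_k,\qquad\lim_{\ell\to\infty}T_k^{(\ell)}=\operatorname{diag}(\lambda_1,\ldots,\lambda_k),\tag{7}$$

*and both errors are $O(\rho^{s_\ell})$.*

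*Proof.* Fix $j\le k$ and put $q_j(t)=\prod_{i<j}(t-\lambda_i)$. The number $q_j(\lambda_j)\,x_j^{\mathrm T}v_1^{(\ell)}$ is positive for $\ell=0$, and it stays positive by (4) and (5). Define

$$z_j^{(\ell)}=\frac{q_j(A)v_1^{(\ell)}}{q_j(\lambda_j)\,x_j^{\mathrm T}v_1^{(\ell)}}=x_j+\sum_{i>j}\zeta_i^{(\ell)}x_i.\tag{8}$$

The expansion has this form because $q_j$ vanishes at $\lambda_1,\ldots,\lambda_{j-1}$.

Take $\lambda=\lambda_j$ in Lemma 2. We have $z_j^{(\ell)}\in\mathcal K^k(A,v_1^{(\ell)})$, and $z_j^{(\ell+1)}=g(A)z_j^{(\ell)}$ by (4). Since $0\le h(\lambda_i)\le\rho_j^{p_\ell}$ for $i>j$, the lemma gives

$$E(z_j^{(\ell+1)})\le E(h(A)z_j^{(\ell)})=\sum_{i>j}(\lambda_j-\lambda_i)\,h(\lambda_i)^2\,(\zeta_i^{(\ell)})^2\le\rho_j^{2p_\ell}E(z_j^{(\ell)}).\tag{9}$$

Consequently,

$$(\lambda_j-\lambda_{j+1})\,\|z_j^{(\ell)}-x_j\|^2\le E(z_j^{(\ell)})\le\rho_j^{2s_\ell}E(z_j^{(0)}).\tag{10}$$

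By (8), $z_j^{(\ell)}$ arises from $v_1^{(\ell)}$ by a polynomial in $A$ of degree $j-1$ with positive leading coefficient. Together with (10) and the smoothness of $\operatorname{orth}$, this gives

$$V_k^{(\ell)}=\operatorname{orth}[z_1^{(\ell)},\ldots,z_k^{(\ell)}]=\operatorname{orth}\bigl(X_k+O(\rho^{s_\ell})\bigr)=X_k+O(\rho^{s_\ell}).$$

The claim for $T_k^{(\ell)}=V_k^{(\ell)\mathrm T}AV_k^{(\ell)}$ follows. □

The single contraction (9) replaces the four stages listed in Section 3. It measures the distance to $x_j$ from the start, so no limit has to be shown to exist and then identified.

**Remark 2.** Suppose that the Lanczos process first breaks down while building the basis for cycle $\ell$. The Krylov subspace reached is then invariant. Since $x_j^{\mathrm T}v_1^{(\ell)}\ne0$ for $j\le k$, as shown above, it contains $x_1,\ldots,x_k$. In this case the wanted eigenpairs are found exactly. ■

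We turn to the computation of the $k_1$ largest and $k_2$ smallest eigenvalues, where $k=k_1+k_2$.

**Algorithm 2.** Proceed as in Algorithm 1, but in step 2 take the middle Ritz values $\theta_{k_1+1}^{(\ell)},\ldots,\theta_{m_\ell-k_2}^{(\ell)}$ as shifts.

Let $J=\{1,\ldots,k_1\}\cup\{n-k_2+1,\ldots,n\}$. Denote the $k$ retained Ritz pairs, in decreasing order of Ritz value, by $(\widehat\theta_j^{(\ell)},\widehat u_j^{(\ell)})$ for $j\in J$, with signs such that $x_j^{\mathrm T}\widehat u_j^{(\ell)}\ge0$. The next result is [1, Theorem 4].

**Theorem 3.** *Let Algorithm 2 run without breakdown from a vector with $x_j^{\mathrm T}v_1^{(0)}\ne0$ for all $j\in J$. Then $\widehat\theta_j^{(\ell)}\to\lambda_j$ and $\widehat u_j^{(\ell)}\to x_j$ for all $j\in J$.*

*Proof.* Put $X=[x_j]_{j\in J}$ and $d_\ell=|\det(X^{\mathrm T}V_k^{(\ell)})|$. Both factors have orthonormal columns, so $d_\ell\le1$. For $v=v_1^{(0)}$, the matrix $X^{\mathrm T}[v,Av,\ldots,A^{k-1}v]$ is a Vandermonde matrix with distinct nodes whose rows are scaled by the nonzero numbers $x_j^{\mathrm T}v$. Hence $d_0>0$.

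Consider one cycle, and let $j\in J$. By (2), every shift $\mu$ lies in $[\lambda_{n-k_2},\lambda_{k_1+1}]$, so $\mu\ne\lambda_j$. Also by (2), $\widehat\theta_j$ lies between $\mu$ and $\lambda_j$. Thus

$$0\le\frac{\widehat\theta_j-\mu}{\lambda_j-\mu}=1-\frac{|\lambda_j-\widehat\theta_j|}{|\lambda_j-\mu|}\le\exp\left(-\frac{|\lambda_j-\widehat\theta_j|}{\lambda_1-\lambda_n}\right).\tag{11}$$

Put $U=[\widehat u_j]_{j\in J}$. Since $\psi$ vanishes at the shifts, (3) gives

$$\psi(A)V_k=U\operatorname{diag}\bigl(\psi(\widehat\theta_j)\bigr)\,U^{\mathrm T}V_k.\tag{12}$$

By (4) and (12), $V_k^+$ and $U$ are orthonormal bases of the same space, so $|\det(X^{\mathrm T}U)|=d_{\ell+1}$. Multiply (12) by $X^{\mathrm T}$ and take determinants. Using $|\det(U^{\mathrm T}V_k)|\le1$ and (11), we obtain

$$d_\ell\le d_{\ell+1}\prod_{j\in J}\frac{\psi_\ell(\widehat\theta_j^{(\ell)})}{\psi_\ell(\lambda_j)}\le d_{\ell+1}\exp\left(-\frac{p_\ell}{\lambda_1-\lambda_n}\sum_{j\in J}|\lambda_j-\widehat\theta_j^{(\ell)}|\right).$$

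Iterating this and using $d_\ell\le1$ yields

$$\sum_{\ell=0}^\infty p_\ell\sum_{j\in J}|\lambda_j-\widehat\theta_j^{(\ell)}|\le(\lambda_1-\lambda_n)\log\frac1{d_0}<\infty.$$

Hence $\widehat\theta_j^{(\ell)}\to\lambda_j$ for all $j\in J$.

Finally, let $(y_j)_{j\in J}$ be any limit point of the bounded sequence $(\widehat u_j^{(\ell)})_{j\in J}$. It is orthonormal, with $y_j^{\mathrm T}Ay_j=\lambda_j$ and $x_j^{\mathrm T}y_j\ge0$. Among unit vectors orthogonal to $x_1,\ldots,x_{j-1}$, only $\pm x_j$ have Rayleigh quotient $\lambda_j$ (recall that $N=n$). Induction gives $y_j=x_j$ for $j\le k_1$, and the same argument for $-A$ covers the other $k_2$ indices. The limit point is therefore unique, and $\widehat u_j^{(\ell)}\to x_j$. □
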